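# Sharp Limits of Convex Shrinkage in Kernel Estimation of the Varying Coefficient Model

Claude

*Autonomous unpublished manuscript*

The kernel LASSO obtains the oracle property in the varying coefficient model by computing its penalty weights from the responses. We ask how close to the oracle one can come, with the correct variables selected, using a convex penalty that depends only on the design and a single multiplier that may be tuned in any way. We consider a fixed number of predictors, twice differentiable coefficients, and a bandwidth of order $n^{-1/5}$. Nonzero coefficients have $L_1$ norm at least $\rho$, where $n^{-2/5}\ll\rho\ll1$. With local linear smoothing, the best worst-case distance to the oracle is $n^{-1/2}\rho^{-1/4}$. With local constant smoothing, it is the same if the regression of each predictor on the others does not vary with the index. Otherwise it is $n^{-2/5}$, and no such penalty has the oracle property. The lower bounds assume Gaussian errors and cover the whole regularization path. An explicit norm attains them up to an arbitrarily slowly diverging factor, without an irrepresentable condition. In the first two cases this norm has the oracle property uniformly for $\rho\gg n^{-2/5}$, whereas the adaptive kernel LASSO requires $\rho\gg n^{-1/3}$.

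KEY WORDS: Convex penalty; Irrepresentable condition; Kernel smoothing; Lower bound; Oracle property; Regularization path; Varying coefficient model.

## 1. INTRODUCTION

In a varying coefficient model, the effect of each predictor is a smooth function of an index variable (Hastie and Tibshirani 1993). To select the predictors, Wang and Xia (2009) summed the local constant least squares criteria over the observed index values and added a group penalty. Their kernel LASSO (KLASSO) has the oracle property: it finds the true model and lies within $o_p(n^{-2/5})$ of the fit that knows this model. The penalty is convex, but its weights come from a preliminary fit to the responses.

Some device of this kind is standard. Other methods for this model use nonconvex penalties, adaptive weights, or refitting (Wang, Li, and Huang 2008; Wei, Huang, and Li 2011; Lee and Mammen 2016; Lu, Zhang, Wang, and Ran 2026). The motivation comes from linear regression, where the LASSO lacks the oracle property and selects consistently only under an irrepresentable condition (Zhao and Yu 2006; Zou 2006). Nonconvex penalties avoid both defects (Fan and Li 2001; Loh and Wainwright 2017). Fixed convex penalties involving smoothness norms are well established in nonparametric regression (Lin and Zhang 2006; Meier, van de Geer, and Bühlmann 2009), and Bach (2008) proved selection consistency for Hilbert space norms under conditions of irrepresentable type. These results concern rates and supports, rather than equivalence to the oracle fit.

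Less is known about the limits of convex penalties as a class. The closest work is that of Bellec (2018), who bounded the prediction error of a seminorm-penalized estimator from below by a noise barrier and a large signal bias, and also treated data-driven tuning. Celentano and Montanari (2022) and Tan, Yang, and Rush (2026) obtained barriers for convex penalties in high-dimensional linear models. For the varying coefficient model, Klopp and Pensky (2015) gave minimax bounds on the estimation risk. To our knowledge, none of this work determines whether the weights of the KLASSO can be dispensed with, or how close to the oracle a convex penalty can come.

We answer both questions for a fixed number of predictors and the usual bandwidth. For the local constant criterion, a fixed convex penalty can have the oracle property exactly when the regressions among the predictors do not vary with the index. For the local linear criterion, no such restriction is needed. In each case we find the order of the smallest attainable distance to the oracle. The lower bounds, proved under Gaussian errors, hold even if the multiplier is chosen with knowledge of the truth.

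Several ingredients have earlier sources. The design bias of local constant smoothing is classical (Fan 1992). Our comparison of two solution paths is the weak axiom of revealed preference (Samuelson 1938). Our norm combines a smoothness penalty with a latent group norm (Jacob, Obozinski, and Vert 2009), and it depends on the design, as does the trace LASSO (Grave, Obozinski, and Bach 2011). Its dual ball is built from convex bodies that are invariant under a family of affine projections. This idea comes from the theory of successive projections (Aharoni, Duchet, and Wajnryb 1984; Bárány, Goodman, and Pollack 1991; Meshulam 1996).

Section 2 formulates the problem and defines the norm. Section 3 states the results, Section 4 gives two examples, and Section 5 discusses limitations. The Appendixes contain the proofs.

## 2. THE METHODOLOGY

### 2.1 Model and Notations

We observe independent copies $(X_i,Y_i,Z_i)$, $1\le i\le n$, from
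$$Y_i=X_i^\top\beta(Z_i)+e_i,\tag{1}$$
where $Z_i\in[0,1]$, $X_i\in\mathbb R^d$, and $d\ge2$ is fixed. The *design* is $\{(X_i,Z_i)\}_{i\le n}$, and the true model is $S=\{j:\beta_j\not\equiv0\}$. Dots denote derivatives, $|\cdot|$ is the Euclidean norm, and $\iota_j$ is the $j$th unit vector.

A matrix $B\in\mathbb R^{n\times d}$ has rows $B_t$ and columns $B_{\cdot j}$. The target $B^0$ has rows $\beta(Z_t)$. For $b\in\mathbb R^n$, let $|b|_p=(n^{-1}\sum_t|b_t|^p)^{1/p}$. A function $u$ has Lebesgue norms $\|u\|_p$ and is identified, when convenient, with the vector $\{u(Z_t)\}_{t\le n}$.

Put $v_{ti}=(Z_i-Z_t)/h$ and $K_{ti}=K(v_{ti})/h$. The local constant criterion of Wang and Xia (2009) and its local linear counterpart are
$$Q(B)=\frac1{2n^2}\sum_t\sum_i(Y_i-X_i^\top B_t)^2K_{ti},\tag{LC}$$
$$Q(B)=\frac1{2n^2}\sum_t\min_{a\in\mathbb R^d}\sum_i(Y_i-X_i^\top B_t-v_{ti}X_i^\top a)^2K_{ti}.\tag{LL}$$
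Let $H_{tk}=n^{-1}\sum_iK_{ti}v_{ti}^kX_iX_i^\top$. Set $X_{ti}=X_i$ for (LC) and $X_{ti}=(I-v_{ti}H_{t1}H_{t2}^{-1})X_i$ for (LL), and define
$$G_t=\frac1n\sum_iK_{ti}X_{ti}X_i^\top,\qquad \tilde B_t=G_t^{-1}\frac1n\sum_iK_{ti}X_{ti}Y_i .$$
Under the conditions below, the inverses exist with probability tending to one. In both cases,
$$Q(B)=Q(\tilde B)+\tfrac12\|B-\tilde B\|^2,\tag{2}$$
where $\|\cdot\|$ is the norm of the inner product $\langle A,B\rangle=n^{-1}\sum_tA_t^\top G_tB_t$.

For $T\subset\{1,\dots,d\}$, let $V_T$ be the space of vectors vanishing outside $T$. Let $\Pi_{t,T}$ be the orthogonal projection onto $V_T$ for the norm $\|x\|_t=(x^\top G_tx)^{1/2}$, and let $\Pi_T$ apply these projections row by row. The oracle estimator is $B^{or}=\Pi_S\tilde B$, which minimizes $Q$ under the true model.

*Remark 1.* For (LC), $B^{or}$ is the oracle estimator of Wang and Xia (2009) at the observed index values. For (LL), it is uniformly within $O_p(n^{-1/2})$ of the local linear fit that uses only the relevant predictors; see Appendix C. This difference is negligible in all our theorems.

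### 2.2 Convex Shrinkage and Its Accuracy

A *fixed convex penalty* is a convex function $P:\mathbb R^{n\times d}\to\mathbb R$ that may depend on $n$ and on the design, but not on the responses. It need not be separable, symmetric, or homogeneous. Its path is
$$\hat B_\lambda=\operatorname{argmin}_B\{Q(B)+\lambda P(B)\},\qquad\lambda\ge0.\tag{3}$$
We call $B$ *$\delta$-accurate* if its nonzero columns are exactly those in $S$ and $\max_t|B_t-B_t^{or}|\le\delta$.

Fix $L>0$. Let $\mathcal F(\rho)$ consist of the twice continuously differentiable $\beta$ such that, for every $j$,
$$\|\beta_j\|_\infty\le L,\qquad\|\ddot\beta_j\|_\infty\le L,\qquad \beta_j\equiv0\ \text{ or }\ \|\beta_j\|_1\ge\rho .$$
An estimator has the *oracle property on $\mathcal F(\rho_n)$* if, for some $\varepsilon_n\to0$, it is $\varepsilon_nn^{-2/5}$-accurate with probability tending to one uniformly on that class. It has the *pointwise oracle property* if this holds separately for each fixed twice continuously differentiable $\beta$.

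### 2.3 A Norm Without Adaptive Weights

Our penalty has two parts. The first prevents the shrinkage of relevant coefficients from activating irrelevant ones. Let $\kappa_t$ be the condition number of $G_t$, put $\gamma_t=1/(4\kappa_t)$, and define
$$\mathcal K_t=\{g\in\mathbb R^d:\|\Pi_{t,T}\,g\|_t^2\le1-\gamma_t^{|T|}\text{ for all }T\},$$
$$N_t(x)=\max_{g\in\mathcal K_t}g^\top G_tx,\qquad N(B)=n^{-1}\sum_tN_t(B_t).$$
The set $\mathcal K_t$ is convex and symmetric, and it lies between the $\|\cdot\|_t$-balls of radii $1/2$ and $1$. Hence $N$ is a norm.

The second part charges rough columns more than smooth ones. Call $t$ *interior* if $Z_t\in[h,1-h]$. Let $\pi_t=1$ for interior $t$ and $\pi_t=h$ otherwise, and put $|b|_*^2=n^{-1}\sum_t\pi_tb_t^2$. For positive $\rho$ and $\tau$, define the seminorm
$$p(b)=\inf_{u\in C^2[0,1]}\big\{\|u\|_1+\rho\|\ddot u\|_\infty+\tau|b-u|_*\big\}.$$
Given $\omega>0$, the penalty is
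$$P^*(B)=\max_T\Big\{N(\Pi_TB)+\omega^{-1/2}\sum_{j\notin T}p(B_{\cdot j})\Big\}.\tag{4}$$
It is a maximum of seminorms, one of which is $N$. Thus $P^*$ is a norm determined by the design.

## 3. THEORETICAL PROPERTIES

### 3.1 Technical Conditions

The law of $(X,Z,e)$ is fixed and satisfies the following conditions.

(C1) $E|X|^4<\infty$, $E(e\mid X,Z)=0$, and $E(|e|^q\mid X,Z)$ is bounded for some $q>4$.

(C2) The density $f$ of $Z$ and the matrix $\Omega(z)=E(XX^\top\mid Z=z)$ are continuously differentiable on $[0,1]$. Throughout this interval, $f>0$ and $\Omega$ is positive definite.

(C3) $K$ is a symmetric density of bounded variation supported on $[-1,1]$, and $h\asymp n^{-1/5}$.

The lower bounds also use the next condition.

(C4) The error $e$ is $N(0,\sigma^2)$ with $\sigma>0$ and is independent of $(X,Z)$.

Define
$$a_j(z)=\Omega(z)^{-1}\iota_j\big/\{\Omega(z)^{-1}\}_{jj}.$$
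Then $a_j(z)^\top X$ is the residual from the least squares regression of the $j$th predictor on the others, given $Z=z$. We call predictor $j$ *stable* if $a_j$ is constant.

The *regular case* consists of (LL) with any design, and (LC) with all predictors stable. The *irregular case* is (LC) with at least one unstable predictor. We consider signal levels with
$$\rho_n\to0,\qquad n^{2/5}\rho_n\to\infty,\tag{5}$$
and set
$$\delta_n=\begin{cases}n^{-1/2}\rho_n^{-1/4}&\text{in the regular case,}\\ n^{-2/5}&\text{in the irregular case.}\end{cases}\tag{6}$$

### 3.2 The Best Attainable Accuracy

**Theorem 1—Lower Bound for the Entire Path.** Assume (C1)–(C4) and (5). There is $c_*>0$ such that every sequence of fixed convex penalties satisfies
$$\limsup_n\inf_{\beta\in\mathcal F(\rho_n)}\Pr\big(\hat B_\lambda\text{ is }c_*\delta_n\text{-accurate for some }\lambda\ge0\big)<1.$$
In the regular case, the left side is at most $1/2$. In the irregular case, the infimum may be restricted to two coefficient vectors that depend on neither $n$ nor the penalty.

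Because the event concerns the whole path, the theorem covers BIC, cross-validation, and every other rule for choosing $\lambda$. The next result shows that the order (6) is exact.

**Theorem 2—Attainability.** Assume (C1)–(C3) and (5). Let $\omega_n\to\infty$ with $\omega_n=o(n^{2/5}\rho_n)$. Use the norm (4) with $\rho=\rho_n$, $\tau=n^{-2/5}/\delta_n$, and $\omega=\omega_n$, and take $\lambda_n=\omega_n\delta_n$. Then, for a constant $C$,
$$\inf_{\beta\in\mathcal F(\rho_n)}\Pr\big(\hat B_{\lambda_n}\text{ is }C\omega_n\delta_n\text{-accurate}\big)\to1.$$

**Corollary 1—Oracle Property.** Assume (C1)–(C4), and consider estimators (3) with a fixed convex penalty and any choice of $\lambda$.

(a) One of them has the pointwise oracle property if and only if the case is regular.

(b) If $\rho_n\to0$, one of them has the oracle property on $\mathcal F(\rho_n)$ if and only if the case is regular and $n^{2/5}\rho_n\to\infty$.

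*Remark 2.* The positive result has no analog in Gaussian linear regression. There, apply Lemma A.5 to the coefficient vectors $\iota_1$ and $\iota_2$ with independent errors. If both estimates were within $o_p(n^{-1/2})$ of their oracles, both inner products in that lemma would be positive with probability tending to $1/4$, which is impossible. In model (1) the oracle's own error is of order $n^{-2/5}$, so a shrinkage bias slightly above $n^{-1/2}$ is affordable.

### 3.3 Comparison With Adaptive Weights

After rescaling its tuning parameter, the adaptive KLASSO minimizes
$$Q(B)+\lambda_0\sum_j|B_{\cdot j}|_2\big/|\tilde B_{\cdot j}|_2.\tag{7}$$
Its weights involve the responses, so Theorem 1 does not apply. Nevertheless, in the regular case it needs stronger signals than the norm (4).

**Theorem 3—Signal Requirement of the KLASSO.** Assume (C1)–(C4), use either criterion, and fix $M>0$. There are $c_*>0$ and $\beta^{(n)}\in\mathcal F(Mn^{-1/3})$ such that, under $\beta^{(n)}$,
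$$\Pr\big(\text{the minimizer of (7) is }c_*n^{-2/5}\text{-accurate for some }\lambda_0\ge0\big)\to0.$$

Thus the KLASSO can have the oracle property on $\mathcal F(\rho_n)$ only if $n^{1/3}\rho_n\to\infty$.

## 4. TWO EXAMPLES

### 4.1 Predictors Independent of the Index

Suppose that (C1)–(C4) hold and that $X$ is independent of $Z$, as in the uniform-index simulations of Wang and Xia (2009). Every predictor is then stable. At $\rho_n=n^{-1/3}$, no tuning gives the KLASSO the oracle property on $\mathcal F(\rho_n)$. With the same local constant criterion, the norm (4) selects correctly and comes within $O(\omega_nn^{-5/12})$ of the oracle, however slowly $\omega_n$ diverges. No fixed convex penalty improves the exponent $5/12$.

### 4.2 A Predictor Whose Mean Drifts

Let $Z$ be uniform and $X=(1,\theta Z+U)^\top$, where $U$ is an independent standard normal variable and $0<\theta\le1$. Assume (C3) and (C4). The two regression coefficients among the predictors are $\theta z$ and $\theta z/(1+\theta^2z^2)$, so neither predictor is stable. Consider
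$$\beta(z)=(1+z,0)^\top,\qquad\beta'(z)=(0,1+z)^\top.$$
The functions $w_{2,\beta}$ and $w_{1,\beta'}$ of Lemma A.1(c) are positive multiples of $1$ and $(1-\theta^2z^2)/(1+\theta^2z^2)$. The argument of Appendix B.1.2 therefore applies to this pair. With (LC), no fixed convex penalty has the oracle property at both vectors, whatever the tuning rule. This holds for arbitrarily small $\theta$, when the predictors are almost orthogonal. With (LL), the norm (4) has the property at both.

## 5. CONCLUDING REMARKS

The choice of smoother determines what convex shrinkage can achieve. Local constant smoothing passes a smooth bias of order $h^2$ to an irrelevant predictor that is unstable, and a fixed convex penalty cannot always remove it at negligible cost. Local linear smoothing reduces this bias to $O_p(n^{-1/2})$, after which a single norm suffices.

The norm (4) establishes attainability and is not offered as a practical algorithm. It involves all $2^d$ submodels, and our bounds require $\omega_n$ to exceed a constant that is exponential in $d$. We have not treated growing $d$, other bandwidth orders, or penalties on the local slopes. It would be useful to know whether a norm computable in time polynomial in $d$ attains (6).

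## APPENDIX A: FIVE LEMMAS

The positive constants $c$ and $C$ may change between occurrences, and $n$ is large. We assume (C1)–(C3) and (5), and write $\rho=\rho_n$ and $\Gamma=f\Omega$. Except in Lemma A.1(c), stochastic bounds in this appendix hold simultaneously for all $\beta\in\mathcal F(\rho)$, with bounding variables that depend only on the design and the errors.

Let $W_i$ collect $1$ and the entries of $X_iX_i^\top$, and put
$$\nu_n=\sup_z\Big|n^{-1}\sum_iW_i1(Z_i\le z)-EW1(Z\le z)\Big|.$$
The empirical process of a VC class with square integrable envelope has bounded expected supremum (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1). Hence $\nu_n=O_p(n^{-1/2})$. For every $g$ with finite total variation $\mathrm{TV}(g)$, integration by parts gives
$$\Big|n^{-1}\sum_iW_ig(Z_i)-EWg(Z)\Big|\le C\nu_n\{\|g\|_\infty+\mathrm{TV}(g)\}.\tag{A.1}$$
We work on the design event $\mathcal E=\{\nu_n\le h^2\}$, whose probability tends to one. On $\mathcal E$, every interval $I\subset[0,1]$ of length $|I|\ge h$ satisfies
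$$c|I|\le n^{-1}\sum_i1(Z_i\in I)\le n^{-1}\sum_i(1+|X_i|^2)1(Z_i\in I)\le C|I|.\tag{A.2}$$

Let $J_t=\{v:Z_t+hv\in[0,1]\}$ and $\mu_{tk}=\int_{J_t}v^kK(v)\,dv$. By (A.1), $H_{tk}=\mu_{tk}\Gamma(Z_t)+O(h)$ for $k\le2$. Since $J_t$ contains $[0,1]$ or $[-1,0]$, the matrices $(\mu_{t,k+l})_{k,l\in\{0,1\}}$ are uniformly positive definite. In particular, $H_{t1}H_{t2}^{-1}=(\mu_{t1}/\mu_{t2})I+O(h)$.

On $J_t$, put $k_t(v)=K(v)$ for (LC) and $k_t(v)=K(v)(1-v\mu_{t1}/\mu_{t2})$ for (LL). With $\bar k_t=\int_{J_t}k_t\in[c,1]$, we obtain
$$G_t=\bar k_t\Gamma(Z_t)+O(h).\tag{A.3}$$
Thus the eigenvalues of $G_t$ lie in $[c,C]$. Also $|X_{ti}|\le C|X_i|$ whenever $K_{ti}\ne0$.

Let $R_t(z)=\beta(z)-\beta(Z_t)$ for (LC). For (LL), subtract $\dot\beta(Z_t)(z-Z_t)$ as well, and note that $\sum_iK_{ti}v_{ti}X_{ti}X_i^\top=0$. In both cases,
$$\tilde B_t=\beta(Z_t)+G_t^{-1}(s_t+\xi_t),\tag{A.4}$$
where
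$$s_t=n^{-1}\sum_iK_{ti}X_{ti}X_i^\top R_t(Z_i),\qquad\xi_t=n^{-1}\sum_iK_{ti}X_{ti}e_i.$$

Write $r=\tilde B-B^{or}$ and $\eta_t=G_tr_t$. Then $\eta_{tj}=0$ for $j\in S$. For $j\notin S$, let $a_{tj}=(I-\Pi_{t,S})\iota_j$. This vector is bounded, has $j$th entry one, and is $G_t$-orthogonal to $V_S$. Therefore $\eta_{tj}=a_{tj}^\top s_t+a_{tj}^\top\xi_t$, and
$$\langle r,B\rangle=\sum_{j\notin S}\Lambda_j(B_{\cdot j}),\qquad\Lambda_j(b)=n^{-1}\sum_t\eta_{tj}b_t.\tag{A.5}$$
Split $\Lambda_j=\Lambda_j^s+\Lambda_j^e$ according to the two terms of $\eta_{tj}$. The noise part $\Lambda_j^e$ depends on $\beta$ only through $S$.

**Lemma A.1.** Let $j\notin S$.

(a) We have $|s_t|\le Ch$ for all $t$, and $|s_t|\le Ch^2$ for interior $t$.

(b) We have $\max_t|a_{tj}^\top s_t|\le Ch^2$. The bound $C(\nu_n+h^3)$ holds for (LL), and for (LC) when every predictor outside $S$ is stable.

(c) For (LC), let $\beta$ be fixed with $S=\{1,\dots,d\}\setminus\{j\}$, and let $u$ be fixed and continuous. With $\mu_2=\int v^2K(v)\,dv$,
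$$\Lambda_j^s(u)=h^2\int_0^1u\,w_{j,\beta}\,dz+o_p(h^2),\qquad w_{j,\beta}=-\mu_2f\,\dot a_j^\top\Gamma\dot\beta.$$

*Proof.* Put $\ell=1$ for (LC) and $\ell=2$ for (LL). On the kernel window, $R_t$ takes values in $V_S$ and has supremum and variation $O(h^\ell)$. By (A.1) and (A.3),
$$s_t=G_ty_t+O(h^{\ell+1}+\nu_n),\qquad y_t=\bar k_t^{-1}\int_{J_t}k_t(v)R_t(Z_t+hv)\,dv\in V_S.$$
Here $|y_t|\le Ch^\ell$, and symmetry of $K$ gives $|y_t|\le Ch^2$ for interior $t$. Since $a_{tj}^\top G_ty_t=0$, this proves (a) and (b), apart from the claim about stable predictors.

For that claim, put
$$\bar G=\int_{J_t}K(v)\Gamma(Z_t+hv)\,dv,\qquad\bar s=\int_{J_t}K(v)(\Gamma R_t)(Z_t+hv)\,dv,$$
and let $y=\bar G^{-1}\bar s=O(h)$. For $l\notin S$, the vector $a_l$ is constant and $a_l^\top\Gamma(z)$ is a positive multiple of $\iota_l^\top$. Thus $a_l^\top\bar s=0$, while $a_l^\top\bar Gy$ is a positive multiple of $y_l$. It follows that $y\in V_S$. By (A.1), $s_t-\bar s=O(\nu_n)$ and $G_t-\bar G=O(\nu_n/h)$. Hence $s_t-G_ty=O(\nu_n)$, as required.

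For (c), Taylor expansion gives, uniformly over interior $t$,
$$s_t=h^2\mu_2(\dot\Gamma\dot\beta+\Gamma\ddot\beta/2)(Z_t)+o_p(h^2).$$
Moreover, $a_{tj}=G_t^{-1}\iota_j/(G_t^{-1})_{jj}=a_j(Z_t)+O(h)$. For $x\in V_S$ we have $a_j^\top\Gamma x\equiv0$, and differentiating gives $a_j^\top\dot\Gamma x=-\dot a_j^\top\Gamma x$. Therefore
$$a_{tj}^\top s_t=-h^2\mu_2(\dot a_j^\top\Gamma\dot\beta)(Z_t)+o_p(h^2).$$
The remaining $t$ contribute $O(h^3)$ to $\Lambda_j^s(u)$, by (b) and (A.2). The law of large numbers finishes the proof. ∎

Fix a smooth function $\psi\not\equiv0$ with $0\le\psi\le1$ and support in $[1/3,2/3]$. Given an integer $m$, write $\psi_k(z)=\psi(mz-k+1)$ for $1\le k\le m$.

**Lemma A.2.** Condition on a design in $\mathcal E$, and let $j\notin S$.

(a) We have $E|\xi_t|^2\le Ch^4$. If $|u|\le1$ and $u$ vanishes outside an interval $I$ with $|I|\ge h$, then $\{E|\Lambda_j^e(u)|^q\}^{1/q}\le C(|I|/n)^{1/2}$.

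(b) Assume (C4). If, in addition, $u\ge0$ and $|u|_1\ge c|I|$, then $\operatorname{var}\Lambda_j^e(u)\ge c'|I|/n$ for a constant $c'>0$.

(c) Assume (C4), $m\to\infty$, and $m\le1/(6h)$. The variables $\Lambda_j^e(\psi_k)$ are independent, centered, nondegenerate normal variables. With probability tending to one, both $\sum_k|\Lambda_j^e(\psi_k)|$ and $\sum_k|\Lambda_j(\psi_k)|$ exceed $c(m/n)^{1/2}$. The latter assertion is for any deterministic sequence of coefficient vectors.

*Proof.* By (A.2), $E|\xi_t|^2\le C/(nh)\le Ch^4$. Next, write
$$\Lambda_j^e(u)=n^{-1}\sum_i\ell_ie_i,\qquad\ell_i=n^{-1}\sum_tK_{ti}u(Z_t)a_{tj}^\top X_{ti}.$$
We have $|\ell_i|\le C|X_i|$, and $\ell_i=0$ unless $Z_i$ is within $h$ of $I$. Thus $n^{-1}\sum_i\ell_i^2\le C|I|$. The Marcinkiewicz–Zygmund and Minkowski inequalities give (a).

For (b), observe that
$$n^{-1}\sum_i\ell_iX_{ij}=n^{-1}\sum_tu(Z_t)\,a_{tj}^\top G_ta_{tj}\ge c|I|.$$
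The Cauchy–Schwarz inequality, applied over $\{i:\ell_i\ne0\}$, and (A.2) give $n^{-1}\sum_i\ell_i^2\ge c|I|$.

In (c), different $\psi_k$ involve disjoint sets of errors. By (A.1), $|\psi_k|_1\ge c/m$, so each variance is at least $c/(mn)$. A normal variable with any mean exceeds half its standard deviation in absolute value with probability above $1/2$. By Chebyshev's inequality, at least $m/4$ terms of each sum do so with probability tending to one. ∎

We record some consequences. Since $n^{-1}\sum_t\pi_t^{-1}\le C$, we have $|b|_1\le C|b|_*$. Also $B^{or}-B^0=\Pi_S(\tilde B-B^0)$. Equation (A.4) and the two lemmas give
$$|B^{or}_{\cdot j}-\beta_j|_*=O_p(h^2),\qquad n^{-1}\sum_t\pi_t^{-1}|\eta_t|^2=O_p(h^4),\qquad\|r\|=O_p(h^2),\tag{A.6}$$
$$\|B^{or}-B^0\|\le\|\tilde B-B^0\|=O_p(h).\tag{A.7}$$
If $\beta$ is constant on $[0,2h]$ and on $[1-2h,1]$, then $s_t=0$ for noninterior $t$, and (A.7) improves to $O_p(h^2)$.

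**Lemma A.3.** Let $\tau=n^{-2/5}/\delta_n$. There is $M_n=O_p(1)$ such that $|\Lambda_j(b)|\le M_n\delta_np(b)$ for all $b\in\mathbb R^n$ and $j\notin S$.

*Proof.* By (A.6), $|\Lambda_j(b-u)|\le O_p(\delta_n)\,\tau|b-u|_*$. It remains to show that, simultaneously for all $u\in C^2[0,1]$,
$$|\Lambda_j(u)|\le O_p(\delta_n)(\|u\|_1+\rho\|\ddot u\|_\infty).\tag{A.8}$$
Let $E_l$ be the $L_2[0,1]$ projection onto functions that are linear on each dyadic interval of length $2^{-l}$. Scaling from one interval gives
$$\sum_I\sup_I|E_lu|\le C2^l\|u\|_1,\qquad\|u-E_lu\|_\infty\le C4^{-l}\|\ddot u\|_\infty,\tag{A.9}$$
where $I$ runs over these intervals. Choose $l_0\le l_1$ with $4^{-l_0}\asymp\rho$ and $h\le2^{-l_1}<2h$. By (A.2) and (A.9) at level $l_1$, we have $|u|_1\le C(\|u\|_1+h^2\|\ddot u\|_\infty)$. Lemma A.1(b) then proves (A.8) for $\Lambda_j^s$.

For the noise, put $\bar\delta=n^{-1/2}\rho^{-1/4}\le\delta_n$, and note that $h^4=o(\rho\bar\delta)$. Lemma A.2(a) gives
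$$|\Lambda_j^e(E_0u)|\le O_p(n^{-1/2})\|u\|_1,\qquad|\Lambda_j^e(u-E_{l_1}u)|\le O_p(h^4)\|\ddot u\|_\infty.$$
For an interval $I$ of level $l\le l_1$, let $\varphi_I$ increase linearly from $-1$ to $1$ on $I$ and vanish elsewhere. Set $\zeta_I=|\Lambda_j^e(1_I)|+|\Lambda_j^e(\varphi_I)|$ and $\sigma_l=(2^ln)^{-1/2}$. Given the design, $E\zeta_I^q\le C\sigma_l^q$. For any threshold $\theta_l\ge0$, (A.9) yields
$$|\Lambda_j^e(E_lu-E_{l-1}u)|\le C2^l\theta_l\|u\|_1+C4^{-l}\|\ddot u\|_\infty\sum_I(\zeta_I-\theta_l)_+.$$

Because $q>4$, we can fix $\alpha<1/2$ with $\alpha(q-1)>3/2$. Take $\theta_l=\sigma_l2^{\alpha(l_0-l)}$ for $l\le l_0$, and $\theta_l=0$ for $l>l_0$. Then
$$\sum_l2^l\theta_l\le Cn^{-1/2}2^{l_0/2}\le C\bar\delta.$$
Using $(\zeta-\theta)_+\le\zeta^q/\theta^{q-1}$ for $l\le l_0$, we also obtain
$$E\sum_{l=1}^{l_1}4^{-l}\sum_I(\zeta_I-\theta_l)_+\le Cn^{-1/2}\sum_{l\ge1}2^{-3l/2-\alpha(q-1)(l_0-l)_+}\le Cn^{-1/2}2^{-3l_0/2}\le C\rho\bar\delta.$$
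Summation over $l$ and Markov's inequality prove (A.8). ∎

**Lemma A.4.** For every $t$, every $T\subset\{1,\dots,d\}$, and every $x\in\mathbb R^d$,
$$N_t(x)\ge N_t(\Pi_{t,T}x)+(2\gamma_t^{d+1})^{1/2}\|x-\Pi_{t,T}x\|_t.$$

*Proof.* Drop the subscript $t$, use the geometry of $G$, and put $\epsilon=(2\gamma^{d+1})^{1/2}$. We claim that $g'=\Pi_Tg+w$ belongs to $\mathcal K$ whenever $g\in\mathcal K$, $w\perp V_T$, and $\|w\|\le\epsilon$. The lemma follows from the claim by taking $g$ to attain $N(\Pi_Tx)$ and $w$ of length $\epsilon$ in the direction of $x-\Pi_Tx$ (or $w=0$ if $x\in V_T$).

Consider the constraint indexed by a set $U$. If $U\subset T$, then $\Pi_Ug'=\Pi_Ug$ and the constraint holds. Otherwise let $J=U\cap T$, so that $|J|<|U|$, and put $y=\Pi_Tg-\Pi_Jg$. Since $y\in V_T$ and $y\perp V_J$,
$$\|y\|^2=\operatorname{dist}(y,V_J)^2\le\lambda_{\max}(G)|y_{T\setminus U}|^2\le\kappa\operatorname{dist}(y,V_U)^2.$$
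Thus $\|\Pi_Uy\|\le(1-1/\kappa)^{1/2}\|y\|\le(1-2\gamma)\|y\|$. The vector $\Pi_U(y+w)$ is orthogonal to $V_J$. By convexity of the square,
$$\begin{aligned}\|\Pi_Ug'\|^2&\le\|\Pi_Jg\|^2+\{(1-2\gamma)\|y\|+\epsilon\}^2\\&\le\|\Pi_Jg\|^2+(1-2\gamma)\|y\|^2+\epsilon^2/(2\gamma)\\&=2\gamma\|\Pi_Jg\|^2+(1-2\gamma)\|\Pi_Tg\|^2+\gamma^d\\&\le1-2\gamma^{|J|+1}+\gamma^d\le1-\gamma^{|U|}.\end{aligned}$$
This proves the claim. ∎

**Lemma A.5.** Let two data sets share a design, and mark the second by primes. Let $\hat B$ and $\hat B'$ be any points on their paths for the same fixed convex penalty. Then
$$\mathcal I=\langle\tilde B-\hat B,\hat B'-\hat B\rangle\quad\text{and}\quad\mathcal I'=\langle\tilde B'-\hat B',\hat B-\hat B'\rangle$$
cannot both be positive.

*Proof.* The optimality conditions give $\mathcal I\le\lambda\{P(\hat B')-P(\hat B)\}$ and $\mathcal I'\le\lambda'\{P(\hat B)-P(\hat B')\}$. At least one right side is nonpositive. ∎

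## APPENDIX B: PROOFS OF THEOREMS

### B.1 Proof of Theorem 1

We build two data sets from one design and independent error vectors $e$ and $e'$. Let $\mathcal A$ and $\mathcal A'$ be the events that the respective paths contain a $c_*\delta_n$-accurate point, where $c_*\le1$. On $\mathcal A\cap\mathcal A'$, take such points and write
$$\tilde B-\hat B=r+D,\qquad\tilde B'-\hat B'=r'+D'.$$
The rows of $D$ lie in $V_S$, those of $D'$ lie in $V_{S'}$, and $\|D\|+\|D'\|\le Cc_*\delta_n$.

*B.1.1. The regular case.* Take $S=\{1\}$, $S'=\{2\}$, and $m=\lfloor c_0\rho^{-1/2}\rfloor$. By (5), $m\to\infty$ and $mh\to0$. For $\epsilon\in\{-1,1\}^m$, let
$$u_\epsilon=\rho\|\psi\|_1^{-1}\sum_k\epsilon_k\psi_k.$$
Then $\|u_\epsilon\|_1=\rho$ and $\|u_\epsilon\|_\infty\le C\rho$. For small $c_0$, we also have $\|\ddot u_\epsilon\|_\infty\le L$.

The noise functionals depend on the coefficients only through their supports. We may therefore choose the signal of each data set from the errors of the other:
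$$\epsilon_k'=\operatorname{sign}\Lambda_2^e(\psi_k),\qquad\epsilon_k=\operatorname{sign}\Lambda_1'^{\,e}(\psi_k),\qquad\beta=u_\epsilon\iota_1,\qquad\beta'=u_{\epsilon'}\iota_2.$$
Outside $\mathcal E$, use independent fair signs. By Lemma A.2(c), $\epsilon$ is uniform and independent of the pair consisting of the design and $e$. Likewise, $\epsilon'$ is uniform and independent of the design and $e'$. Each data set thus follows model (1) with an independently drawn coefficient vector in $\mathcal F(\rho)$. Both $\Pr(\mathcal A)$ and $\Pr(\mathcal A')$ are therefore at least the infimum in the theorem.

By Lemma A.2(c), with probability tending to one,
$$\Lambda_2^e(u_{\epsilon'})=\rho\|\psi\|_1^{-1}\sum_k|\Lambda_2^e(\psi_k)|\ge c\rho(m/n)^{1/2}\ge c_1\rho\delta_n.$$
By Lemma A.1(b), $\Lambda_2^s(u_{\epsilon'})=O_p(\rho n^{-1/2})=o_p(\rho\delta_n)$. Both signals vanish within $2h$ of the endpoints. On $\mathcal A\cap\mathcal A'$, the improved form of (A.7) gives
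$$\|\hat B'-\hat B-(B'^0-B^0)\|=O_p(h^2)=o_p(\rho).$$
Also $\|B'^0-B^0\|\le C\rho$, and $\langle r,B'^0-B^0\rangle=\Lambda_2(u_{\epsilon'})$ by (A.5). Using (A.6), we conclude that
$$\mathcal I\ge(c_1-Cc_*)\rho\delta_n-o_p(\rho\delta_n)-O_p(h^4).$$
Since $h^4=o(\rho\delta_n)$, the right side is positive with probability tending to one when $c_*$ is small. The same holds for $\mathcal I'$. Lemma A.5 yields $\Pr(\mathcal A\cap\mathcal A')\to0$, so the smaller of $\Pr(\mathcal A)$ and $\Pr(\mathcal A')$ is at most $1/2+o(1)$.

*B.1.2. The irregular case.* Let predictor $j$ be unstable. There is $l\ne j$ with $(\Omega^{-1})_{jl}\not\equiv0$, since otherwise $a_j\equiv\iota_j$. Let $S$ omit only $j$, and let $S'$ omit only $l$.

The continuous function $\dot a_j$ takes values in $V_S$ and is not identically zero. Choose a smooth $V_S$-valued function $\phi$ with $\dot\phi$ uniformly close to $-\dot a_j$. Then $\int w_{j,\phi}>0$. Adding a constant vector to $\phi$ leaves $w_{j,\phi}$ unchanged. We set $\beta=\phi+x$ with $x\in V_S$, and distinguish two cases.

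*Case 1: predictor $l$ is unstable.* Construct $\phi'$ for $l$ in the same way, and let $\beta'=\phi'+x'$ with $x'\in V_{S'}$. Take all free entries of $x$ and $x'$ large and positive. Then the supports are $S$ and $S'$, and both $\int\beta_j'w_{j,\beta}$ and $\int\beta_lw_{l,\beta'}$ are positive.

*Case 2: predictor $l$ is stable.* The constant vector $a_l$ has a nonzero $j$th entry $\alpha$. Put $\beta'=\beta-\beta_la_l$, so that $\beta_l'=0$ and $\beta_j'=-\alpha\beta_l$. Take $x_l$ with the sign of $-\alpha$, and so large in absolute value that $\beta_l$ has no zero and $\int\beta_j'w_{j,\beta}>0$. Choose the remaining entries of $x$ so that the supports are exactly $S$ and $S'$.

In either case, multiply both vectors by a small positive constant. This preserves the stated properties and places them in $\mathcal F(\rho_n)$ for large $n$.

On $\mathcal A\cap\mathcal A'$, (A.7) shows that $\hat B'-\hat B$ is within $O_p(h)$ of $B'^0-B^0$. By (A.5), (A.6), Lemma A.1(c), and the bound $\Lambda_j^e(\beta_j')=O_p(n^{-1/2})$,
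$$\mathcal I\ge h^2\Big(\int\beta_j'w_{j,\beta}-Cc_*\Big)-o_p(h^2).$$
For small $c_*$, the right side is positive with probability tending to one. In Case 1 the same argument applies to $\mathcal I'$, and hence $\Pr(\mathcal A\cap\mathcal A')\to0$.

In Case 2, the rows of $B^0-B'^0$ are $\beta_l(Z_t)a_l$. By (A.3), $G_ta_l$ is within $O(h)$ of a multiple of $\iota_l$. Since $D'_{\cdot l}=0$, it follows that $\langle D',B^0-B'^0\rangle=O(h^3)$. Therefore
$$\mathcal I'=\Lambda_l'(\beta_l)+O_p(h^3).$$
Given the design, $\Lambda_l'(\beta_l)$ is normal. Its mean is $O(\nu_n+h^3)$ by Lemma A.1(b), and its variance is at least $c/n$ by Lemma A.2(b). Because $n^{1/2}\nu_n$ is tight, this variable exceeds $n^{-1/2}$ with probability at least some $p_0>0$. As $h^3=o(n^{-1/2})$, Lemma A.5 gives $\Pr(\mathcal A\cap\mathcal A')\le1-p_0+o(1)$. One of the two events thus has probability at most $1-p_0/2+o(1)$. ∎

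### B.2 Proof of Theorem 2

We construct a candidate and verify that it solves (3). Write $\lambda=\lambda_n$, and let $A$ have rows
$$A_t=\operatorname{argmin}_x\{\tfrac12\|x-B_t^{or}\|_t^2+\lambda N_t(x)\}.$$
By Lemma A.4, applying $\Pi_{t,S}$ increases neither term, so $A_t\in V_S$. The optimality condition says that $g_t=(B_t^{or}-A_t)/\lambda$ lies in $\mathcal K_t$ and satisfies $g_t^\top G_tA_t=N_t(A_t)$. Since $g_t\in V_S$ and $\|g_t\|_t\le1$, we have $\max_t|A_t-B_t^{or}|\le C\lambda$ and
$$\langle B^{or}-A,B\rangle\le\lambda N(\Pi_SB)\quad\text{for all }B,\text{ with equality at }B=A.\tag{B.1}$$

Our choices give $\tau\ge1$, $\tau\lambda=\omega_nn^{-2/5}=o(\rho)$, and $\tau h^2\le Cn^{-3/10}\rho^{1/4}=o(\rho)$. By (A.6),
$$\tau|A_{\cdot j}-\beta_j|_*=o_p(\rho).$$
For $j\in S$, (A.1) gives $|\beta_j|_1\ge c\|\beta_j\|_1$. Taking $u=\beta_j$ in the definition of $p$, we obtain, with probability tending to one,
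$$|A_{\cdot j}|_1\ge c\|\beta_j\|_1>0,\qquad p(A_{\cdot j})\le(L+2)\|\beta_j\|_1.$$
Thus $A$ is $C\lambda$-accurate, and $p(A_{\cdot j})\le C|A_{\cdot j}|_1$ for every $j$. For each $T$, Lemma A.4 and $\omega_n\to\infty$ now give
$$N(A)-N(\Pi_TA)\ge c\sum_{j\notin T}|A_{\cdot j}|_1\ge\omega_n^{-1/2}\sum_{j\notin T}p(A_{\cdot j}).$$
Hence $P^*(A)=N(A)$.

Since $\lambda\omega_n^{-1/2}=\omega_n^{1/2}\delta_n$, Lemma A.3 and (A.5) show that, with probability tending to one,
$$\langle r,B\rangle\le\lambda\omega_n^{-1/2}\sum_{j\notin S}p(B_{\cdot j})\quad\text{for all }B.$$
Both sides vanish at $B=A$. Adding (B.1) gives $\langle\tilde B-A,B\rangle\le\lambda P^*(B)$ for all $B$, with equality at $A$. Thus $\tilde B-A$ is a subgradient of $\lambda P^*$ at $A$. By (2) and strict convexity, $\hat B_\lambda=A$. All the bounds used are uniform on $\mathcal F(\rho_n)$. ∎

### B.3 Proof of Corollary 1

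In the irregular case, Theorem 1 rules out both properties through its two fixed coefficient vectors.

In the regular case with (5), apply Theorem 2 with $\omega_n=(n^{2/5}\rho_n)^{1/8}$, so that $\omega_n\delta_n=o(n^{-2/5})$. This proves sufficiency in (b). The estimator does not involve $L$, and every fixed $\beta$ eventually belongs to $\mathcal F(\rho_n)$ for some $L$. This proves sufficiency in (a).

Finally, suppose that the oracle property holds on $\mathcal F(\rho_n)$ in the regular case, while $n^{2/5}\rho_n$ is bounded along a subsequence. We may assume $\varepsilon_n\ge1/\log n$. The sequence $\bar\rho_n=n^{-2/5}/\varepsilon_n$ satisfies (5), and $\mathcal F(\bar\rho_n)\subset\mathcal F(\rho_n)$ eventually along the subsequence. The rate (6) for $\bar\rho_n$ is $\varepsilon_n^{1/4}n^{-2/5}$, which is of larger order than $\varepsilon_nn^{-2/5}$. This contradicts Theorem 1. ∎

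### B.4 Proof of Theorem 3

Let $\rho=Mn^{-1/3}$ and $b=\rho^{2/5}$, so that $b/h\to\infty$. Take $S=\{1\}$ and
$$\beta_1(z)=\rho+c_0b^2\psi\{(z-1/2)/b\}.$$
For small $c_0$, this defines a member of $\mathcal F(\rho)$. By (A.2), $|\beta_1|_2\le C\rho$. The inequalities below hold on an event of probability tending to one, and their constants do not depend on $c_*\le1$.

Apply Lemma A.2(c) with $m=\lfloor1/(6h)\rfloor$. For every $j\ge2$,
$$|\eta_{\cdot j}|_2\ge\sum_k|\Lambda_j(\psi_k)|\ge ch^2.$$
Since $|\eta_t|\le C\sum_{j\ge2}|\tilde B_{tj}|$, some $j\ge2$ also has $|\tilde B_{\cdot j}|_2\ge ch^2$.

Suppose that a minimizer $\hat B$ of (7) is $c_*n^{-2/5}$-accurate, and put $D=B^{or}-\hat B$. The optimality condition for this zero column $j$ implies
$$\lambda_0/|\tilde B_{\cdot j}|_2\ge|\eta_{\cdot j}|_2-Cc_*h^2.$$
Hence $\lambda_0\ge ch^4$ when $c_*$ is small. The optimality condition for the first column is
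$$(G_tD_t)_1=\frac{\lambda_0\hat B_{t1}}{|\tilde B_{\cdot1}|_2\,|\hat B_{\cdot1}|_2}.$$

By the improved form of (A.7), both $\tilde B_{\cdot1}$ and $\hat B_{\cdot1}$ are within $O_p(h^2)=o_p(\rho)$ of $\beta_1$ in $|\cdot|_2$. The denominator is therefore at most $C\rho^2$. Moreover, $\beta_1(Z_t)\ge cb^2$ for a fraction at least $cb$ of the indices, and $b^{5/2}=\rho$. The same error bound thus forces $\max_t|\hat B_{t1}|\ge cb^2$. Consequently,
$$\max_t|D_t|\ge ch^4\rho^{-6/5}\ge cM^{-6/5}n^{-2/5}.$$
For small $c_*$, this contradicts the assumed accuracy. ∎

## APPENDIX C: THE LOCAL LINEAR ORACLE

We verify Remark 1. For $k=0,1$, let
$$U_{tk}=n^{-1}\sum_iK_{ti}v_{ti}^kX_i\{e_i+X_i^\top R_t(Z_i)\}.$$
The argument for (A.1) also applies with $W_i=X_ie_i$, and gives $\max_{t,k}|U_{tk}|=O_p(n^{-1/2}/h)$. The relevant entries of $B_t^{or}$ are
$$\beta_S(Z_t)+(G_{t,SS})^{-1}(U_{t0}-H_{t1}H_{t2}^{-1}U_{t1})_S.$$
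The local linear fit using only the predictors in $S$ has the same form, with every matrix computed from those predictors. By (A.3) and the expansion of $H_{tk}$, each of the two fits equals
$$\beta_S(Z_t)+\{\bar k_t\Gamma_{SS}(Z_t)\}^{-1}\{U_{t0}-(\mu_{t1}/\mu_{t2})U_{t1}\}_S+O(h)\max_k|U_{tk}|.$$
Their difference is therefore $O_p(n^{-1/2})$, uniformly in $t$ and $\beta$.
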